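\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{In-place Strassen multiplication without a schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Boyer, Dumas, Pernet and Zhou: for $n$ a power of two, two read-only $n\times n$ matrices can be multiplied in $7.2n^{\log_2 7}-13n^2+6.8n$ operations, with all intermediate values stored in the output. We unroll the top third of Strassen's recursion. The workspace then occupies so little of the output that this part can be computed last, by dot products. No memory schedule is needed. The same algorithm stays within $6n^{\log_2 7}-5n^2$ operations, a count which those authors reach in place by overwriting the inputs.
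\end{abstract}

\section{Introduction}
Strassen~\cite{Str} showed how to multiply $n\times n$ matrices in $O(n^\omega)$ operations, where $\omega$ stands for $\log_2 7$ throughout. For $n$ a power of two, Winograd's variant~\cite{Win}, applied down to scalars, takes $6n^\omega-5n^2$ operations. Both need temporary blocks, whose number can be lowered by ordering the operations carefully~\cite{DHSS,HJJTT}.

Boyer, Dumas, Pernet and Zhou~\cite[Theorems 1 and 2]{BDPZ} proved that the extra memory can be removed altogether, even for read-only inputs. For powers of two $k\geq n$, they multiply an $n\times k$ matrix by a $k\times n$ matrix in place in
$$G(n,k)=7.2\,kn^{\omega-1}-12kn+6.8k-n^2$$
operations. The later results that we know of concern other models. Dumas and Grenet~\cite{DG} accumulate a product in place, with leading term $8n^\omega$, by modifying and then restoring the inputs. Morrison Orozco, Sheffield and Williams~\cite{MSW} borrow and restore a large external memory.

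In this paper we reprove the read-only result by means of a different algorithm. It consists of one loop followed by dot products, and the only fact it takes from earlier work is Strassen's identity. When $n$ is a power of two dividing $k$, its cost is at most $G(n,k)$, and also at most
$$W(n,k)=6kn^{\omega-1}-4kn-n^2,$$
which is Winograd's count when $k=n$.

We work over an arbitrary ring. The instructions $x\gets0$, $x\gets\pm y$, $x\gets y\pm z$ and $x\gets yz$ count as one operation each. The step $x\gets x+yz$ of a dot product counts as two. An algorithm is \emph{in place} if it writes ring elements only to cells of the output. As in~\cite{BDPZ}, indices and the call stack, here logarithmically many integers, are not counted. We make no claim about numerical stability or speed in practice.

Section~\ref{sec:strassen} recalls Strassen's algorithm in its recursive and unrolled forms. Section~\ref{sec:existing} describes the earlier proof and what we borrow. Section~\ref{sec:inplace} gives the algorithm and its analysis, and section~\ref{sec:ext} treats other base algorithms, general dimensions and accumulation.

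\section{Strassen's algorithm}\label{sec:strassen}
Cut $A$, $B$ and $C=AB$ into quadrants. Strassen's identity~\cite{Str} reads
\begin{equation}\label{eq:strassen}
\begin{aligned}
P_1&=(A_{11}+A_{22})(B_{11}+B_{22}), & P_5&=(A_{11}+A_{12})B_{22},\\
P_2&=(A_{21}+A_{22})B_{11}, & P_6&=(A_{21}-A_{11})(B_{11}+B_{12}),\\
P_3&=A_{11}(B_{12}-B_{22}), & P_7&=(A_{12}-A_{22})(B_{21}+B_{22}),\\
P_4&=A_{22}(B_{21}-B_{11}),\\[3pt]
C_{11}&=P_1+P_4-P_5+P_7, & C_{12}&=P_3+P_5,\\
C_{21}&=P_2+P_4, & C_{22}&=P_1-P_2+P_3+P_6.
\end{aligned}
\end{equation}
It has $7$ products and $18$ additions.

\subsection{Recursive form}
We use the plain recursion, in which each intermediate result of a call has a block to itself.

\begin{lem}\label{lem:rec}
Let $s\geq8$ be a power of two. Given seven scratch blocks of size $s\times s$, a product $Z\gets XY$ of read-only $s\times s$ matrices takes at most $4s^\omega-6s^2$ operations.
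\end{lem}
\begin{proof}
For $s=8$, dot products take $960\leq988$ operations. For $s>8$, cut the scratch blocks into $28$ quadrants. Four of the $25$ operations in~\eqref{eq:strassen} write to $Z$. Give one quadrant to each of the other $21$, and lend the remaining seven to each recursive call in turn. The cost is at most $7\bigl(4(s/2)^\omega-6(s/2)^2\bigr)+18(s/2)^2=4s^\omega-6s^2$.
\end{proof}

\subsection{Unrolled form}
For a $t\times t$ integer matrix $\alpha$, write $\alpha(A)=\sum_{i,j}\alpha[i,j]A_{ij}$, where $A$ is cut into $t\times t$ equal blocks $A_{ij}$. With $\otimes$ the Kronecker product, \eqref{eq:strassen} takes the form
\begin{equation}\label{eq:sum}
AB=\sum_r\gamma_r\otimes\bigl(\alpha_r(A)\,\beta_r(B)\bigr),
\end{equation}
where $1\leq r\leq7$ and $\alpha_r,\beta_r,\gamma_r$ are nonzero $2\times2$ matrices with entries in $\{0,\pm1\}$. Counting terms in~\eqref{eq:strassen} shows that each of the families $(\alpha_r)$, $(\beta_r)$, $(\gamma_r)$ has $12$ nonzero entries in all. For a word $r=r_1\cdots r_d\in\{1,\dots,7\}^d$, put $\alpha_r=\alpha_{r_1}\otimes\dots\otimes\alpha_{r_d}$, and define $\beta_r$ and $\gamma_r$ likewise.

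\begin{lem}\label{lem:unroll}
Let $A$ and $B$ be $n\times n$, where $2^d$ divides $n$ and $d\geq1$. Then~\eqref{eq:sum} holds with $r$ ranging over the words of length $d$, and each of the three families has $12^d$ nonzero entries in all.
\end{lem}
\begin{proof}
To pass from $d$ to $d+1$, apply the case $d=1$ to each product $\alpha_r(A)\beta_r(B)$, and use $\alpha_u(\alpha_r(A))=(\alpha_r\otimes\alpha_u)(A)$ and its analogue for $\beta$. The count follows because the number of nonzero entries is multiplicative under $\otimes$.
\end{proof}

These coefficients need not be stored. A nonzero entry of $\alpha_r$ corresponds to a choice of one nonzero entry in each of its $d$ factors, so a counter of $O(d)$ bits enumerates the positions and signs.

\section{Existing approaches}\label{sec:existing}
The proof in~\cite{BDPZ} computes three quadrants of $C$ with the fourth as workspace, and then recurses on the fourth. A product of order $s$, with or without accumulation, must therefore run in $s^2$ scratch cells. This is achieved by a $22$-step schedule after Douglas et al.~\cite{DHSS} and a $21$-step schedule of Huss-Lederman et al.~\cite{HJJTT}; the latter needs $s^2-1$ cells. The value of $G$ comes from the cost recurrences of both schedules and a further recurrence in two variables. From that proof we keep the idea of working inside $C$, and the slicing of the inner dimension.

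The unrolled form is standard. Huang, Rice, Matthews and van de Geijn~\cite{HRMG} evaluate it with three buffers, as we do below, and count its additions through the nonzero coefficients. Their experiments use one or two levels. D'Alberto~\cite{DA} also notes that Kronecker products of algorithms reduce the temporary space.

What we add is to let the number of unrolled levels grow with $n$, until the workspace is small enough to be left out of the fast computation altogether. A constant factor in its size then affects only lower-order terms. This removes both schedules and the recursion on the last quadrant.

\section{An in-place algorithm}\label{sec:inplace}
\subsection{The algorithm}
We evaluate~\eqref{eq:sum} one term at a time, inside ten small blocks of $C$, and skip all contributions to those ten blocks. Below, $A^{(q)}$ and $B^{(q)}$ are the $n\times n$ slices of $A$ and $B$, so that $AB=\sum_{q=1}^{k/n}A^{(q)}B^{(q)}$.

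\begin{algorithm}[htb]
\caption{In-place product with read-only inputs}\label{alg:main}
\begin{algorithmic}[1]
\Require $A$ of size $n\times k$ and $B$ of size $k\times n$, where $n=2^\ell$ divides $k$.
\Ensure $C=AB$.
\State If $\ell\leq8$, compute $C$ by dot products and stop.
\State Let $d=\lfloor\ell/3\rfloor$ and $s=n/2^d$. Cut $C$ into $4^d$ blocks $C_{ij}$ of size $s\times s$.
\State Reserve ten of them: $X$, $Y$, $Z$ and seven scratch blocks.
\State Set the unreserved blocks to zero.\label{l:zero}
\For{$1\leq q\leq k/n$ and $r\in\{1,\dots,7\}^d$}
\State $X\gets\alpha_r(A^{(q)})$; \ $Y\gets\beta_r(B^{(q)})$\label{l:form}
\State $Z\gets XY$ \Comment{by lemma~\ref{lem:rec}}\label{l:mul}
\State $C_{ij}\gets C_{ij}+\gamma_r[i,j]Z$ for each unreserved $C_{ij}$ with $\gamma_r[i,j]\neq0$\label{l:add}
\EndFor
\State Compute the entries of $AB$ in the reserved blocks by dot products.\label{l:dot}
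\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:place}
If $n$ is a power of two dividing $k$, algorithm~\ref{alg:main} computes $AB$ in place. In particular, it never writes to $A$ or $B$.
\end{thm}
\begin{proof}
This is clear for $\ell\leq8$. Otherwise $4^d\geq64$ and $s\geq64$, so the ten blocks exist and lemma~\ref{lem:rec} applies. Every write is to $C$. Within the loop, an unreserved block changes only on line~\ref{l:add}, so by lemma~\ref{lem:unroll} it ends up equal to its block of $AB$. Line~\ref{l:dot} supplies the other blocks.
\end{proof}

\subsection{Arithmetic cost}
\begin{thm}\label{thm:cost}
If $n$ is a power of two dividing $k$, algorithm~\ref{alg:main} performs at most $\min\{G(n,k),W(n,k)\}$ operations. For $k=n$ this bound is
$$\min\{\,7.2n^\omega-13n^2+6.8n,\ \ 6n^\omega-5n^2\,\}.$$
\end{thm}
\begin{proof}
Let $\ell\geq9$. For each $q$, line~\ref{l:mul} costs at most $7^d\cdot4s^\omega=4n^\omega$ in total. Lines~\ref{l:form} and~\ref{l:add} cost at most $s^2$ per nonzero coefficient, hence at most $3\cdot12^ds^2=3^{d+1}n^2$. Outside the loop, line~\ref{l:zero} costs at most $kn$ and line~\ref{l:dot} at most $20ks^2$. The sum is at most
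\begin{equation}\label{eq:cost}
4kn^{\omega-1}+h_\ell\,kn,\qquad\text{where } h_\ell=3^{d+1}+20n/4^d+1.
\end{equation}

It remains to compare this with $W$ and $G$. We have $h_\ell+5\leq2(7/4)^\ell=2n^{\omega-2}$. Indeed, for $\ell=9,10,11$ the left side is $247,407,727$ and the right side exceeds $307,538,942$. Adding $3$ to $\ell$ at most triples the left side and more than triples the right side. Hence~\eqref{eq:cost} is at most $6kn^{\omega-1}-5kn\leq W(n,k)$. Also $W(n,k)\leq G(n,k)$, since $1.2(7/4)^\ell\geq8$.

For $\ell\leq8$ the cost is $2kn^2-n^2$. After adding $n^2$ and dividing by $kn$, the cost, $W$ and $G$ become the three rows below (rounded down).
$$\begin{array}{l|rrrrrrrrr}
\ell&0&1&2&3&4&5&6&7&8\\\hline
2n&2&4&8&16&32&64&128&256&512\\
6(7/4)^\ell-4&2&6&14&28&52&94&168&297&523\\
7.2(7/4)^\ell-12+6.8/n&2&4&11&27&55&106&194&349&621
\end{array}$$
The first of them never exceeds the other two.
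\end{proof}

\section{Extensions}\label{sec:ext}
\subsection{Other base algorithms}
The constant $4$ in~\eqref{eq:cost} comes from ending the recursion with classical products, a device already used in~\cite{Str}. The constants $6$ and $7.2$ of~\cite{BDPZ} refer to a recursion down to scalars, and a cut-off would lower them too. The next proposition shows that the loss from $6$ to $7.2$ disappears even when the recursion has no cut-off.

\begin{prop}\label{prop:gen}
Let $K$ and $c$ be constants. Suppose that, for $s$ a power of two, a product of order $s$ takes at most $Ks^\omega$ operations with $c$ scratch blocks of size $s\times s$. Then, for $n$ a power of two, read-only matrices of order $n$ can be multiplied in place in at most $Kn^\omega+O(n^{2.53})$ operations.
\end{prop}
\begin{proof}
Once $4^d\geq c+3$, we can reserve $c+3$ blocks and use the given method on line~\ref{l:mul}. The count~\eqref{eq:cost} becomes $Kn^\omega+O(3^dn^2+n^3/4^d)$, where $3^d\leq n^{0.53}$ and $n/4^d\leq4n^{1/3}$. Dot products handle the finitely many smaller $n$.
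\end{proof}

Winograd's variant has $7$ products and $15$ additions, hence $18$ intermediate results. As $24=18+6$, the proof of lemma~\ref{lem:rec}, continued down to scalars, gives $c=6$ and $K=6$.

\subsection{The rectangular case}
\begin{prop}
For all positive integers $m,k,p$, read-only matrices of sizes $m\times k$ and $k\times p$ can be multiplied in place in $O\bigl(mkp\min(m,k,p)^{\omega-3}\bigr)$ operations.
\end{prop}
\begin{proof}
Let $n$ be the largest power of two not exceeding $\min(m,k,p)$. Round $k$ up to a multiple of $n$ by reading missing input entries as zero, which takes no memory. Cover $C$ by $\lceil m/n\rceil\lceil p/n\rceil$ submatrices of size $n\times n$, and run algorithm~\ref{alg:main} on each in turn, at cost $O(kn^{\omega-1})$. Overlaps do no harm, since each run writes only to its own submatrix and leaves it correct.
\end{proof}

\subsection{Product with accumulation}
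\begin{prop}\label{prop:acc}
For $n$ a power of two and read-only $n\times n$ matrices $A$ and $B$, the update $C\gets C+AB$ takes at most $6n^\omega-4n^2$ operations with $O(n^{4/3})$ extra cells, and never more than $n^2/6$ of them.
\end{prop}
\begin{proof}
For $\ell\geq9$, allocate the ten blocks outside $C$ and omit lines~\ref{l:zero} and~\ref{l:dot}. The bound~\eqref{eq:cost} still holds, and the memory is $10n^2/4^d$ with $d=\lfloor\ell/3\rfloor\geq3$. For $\ell\leq8$, dot products take $2n^3$ operations, which suffices by the table in the proof of theorem~\ref{thm:cost}.
\end{proof}

\section{Conclusion}
Unrolling $d$ levels of Strassen's recursion divides the workspace by $4^d$ and costs $O(3^dn^2)$ additions. For $d=\lfloor\frac13\log_2n\rfloor$, these additions are negligible, and so are the dot products that fill in the workspace at the end. Table~\ref{tab:sum} sets the resulting bounds beside the earlier ones.

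\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|c|l|}
\hline
Algorithm & Inputs & Extra cells & Operations, at most\\
\hline
\multicolumn{4}{|c|}{$C\gets AB$}\\
\hline
\cite[Table 3]{BDPZ} & overwritten & $0$ & $6n^\omega-5n^2$\\
\cite[Algorithm 2]{BDPZ} & read-only & $0$ & $7.2n^\omega-13n^2+6.8n$\\
Algorithm~\ref{alg:main} & read-only & $0$ & the smaller of the two\\
\hline
\multicolumn{4}{|c|}{$C\gets C+AB$}\\
\hline
\cite{HJJTT} & read-only & $n^2$ & $6n^\omega-4n^2$\\
\cite[Table 9]{BDPZ} & read-only & $2n^2/3$ & $(6+o(1))n^\omega$\\
\cite{DG} & modified, restored & $0$ & $(8+o(1))n^\omega$\\
Proposition~\ref{prop:acc} & read-only & $O(n^{4/3})$ & $6n^\omega-4n^2$\\
\hline
\end{tabular}
\caption{Square matrices whose order $n$ is a power of two. The earlier counts are without cut-off; see proposition~\ref{prop:gen} for a comparison on equal terms.}\label{tab:sum}
\end{table}

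\end{document}
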